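\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\usepackage[letterpaper,margin=2.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\defn{\coloneqq}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\Prob{\mathbb{P}}
\def\prox{\mathsf{prox}}\def\tr{\mathsf{tr}}
\def\Dsf{\mathsf{D}}\def\Fsf{\mathsf{F}}\def\Tsf{\mathsf{T}}
\def\Kcal{\mathcal{K}}\def\erm{\mathrm{e}}
\def\abm{\bm{a}}\def\bbm{\bm{b}}\def\cbm{\bm{c}}\def\dbm{\bm{d}}
\def\ebm{\bm{e}}\def\rbm{\bm{r}}\def\sbm{\bm{s}}\def\tbm{\bm{t}}
\def\ubm{\bm{u}}\def\vbm{\bm{v}}\def\wbm{\bm{w}}\def\xbm{\bm{x}}
\def\ybm{\bm{y}}\def\zbm{\bm{z}}\def\del{\bm{\delta}}
\def\Abm{\bm{A}}\def\Ebm{\bm{E}}\def\Gbm{\bm{G}}\def\Ibm{\bm{I}}
\def\Jbm{\bm{J}}\def\Mbm{\bm{M}}\def\Pbm{\bm{P}}\def\Qbm{\bm{Q}}
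\def\Rbm{\bm{R}}\def\Sbm{\bm{S}}
\def\Pibm{\bm{\Pi}}\def\Xibm{\bm{\Xi}}\def\Gam{\bm{\Gamma}}

\title{When Convergence of PnP-ADMM with MMSE Denoisers Implies Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Analyses of the Plug-and-Play Alternating Direction Method of Multipliers (PnP-ADMM) with expansive minimum mean-squared error (MMSE) denoisers aim at critical points of a nonconvex objective. Such points can be far from the true image. This paper shows that the algorithm is more selective than its objective. We consider least-squares data fidelity and the exact MMSE denoiser of any compactly supported prior. Suppose that the measurements capture at most a fraction $\rho<1/2$ of the energy of every difference of two images in the support. Then, from almost every initialization, any limit of PnP-ADMM has an error that is asymptotically within a factor of two of the minimax error, as the denoiser noise level vanishes and the step-size grows. No lower restricted isometry bound is needed, and the threshold $1/2$ is sharp. For finite priors in general position we prove a version for every measurement operator and all but finitely many step-sizes. With a random dual step and an arbitrarily small relative dither, the guarantee holds for every compactly supported prior and every operator. If also the true image is an identifiable regular point of the prior, the step-size is large enough, and both noise levels are small, this randomized iteration converges almost surely to an accurate image from every starting point that is not fixed. We do not bound the time this takes, and we do not claim that unmodified PnP-ADMM always converges.
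\end{abstract}

\section{Introduction}

Many imaging systems observe an image $\xbm^\ast\in\R^n$ only through
$$\ybm=\Abm\xbm^\ast+\ebm,$$
where $\Abm\in\R^{m\times n}$ models the instrument and $\ebm\in\R^m$ is noise. A standard estimate is a minimizer of
\begin{equation}\label{Eq:Obj}
f(\xbm)=g(\xbm)+h(\xbm)\quad\text{with}\quad g(\xbm)=\tfrac12\|\Abm\xbm-\ybm\|^2,
\end{equation}
where $h$ is a regularizer. Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm.

\medskip\noindent
The alternating direction method of multipliers (ADMM)~\cite{Boyd} accesses $h$ only through the proximal operator $\prox_{\gamma h}(\ubm)$, which minimizes $\frac12\|\xbm-\ubm\|^2+\gamma h(\xbm)$ for a step-size $\gamma>0$. Plug-and-play ADMM (PnP-ADMM)~\cite{Venkat} puts a denoiser $\Dsf_\sigma$ in its place:
\begin{subequations}\label{Eq:ADMM}
\begin{align}
\xbm^k&\leftarrow\prox_{\gamma g}(\zbm^{k-1}-\sbm^{k-1})\\
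\zbm^k&\leftarrow\Dsf_\sigma(\xbm^k+\sbm^{k-1})\\
\sbm^k&\leftarrow\sbm^{k-1}+\xbm^k-\zbm^k.
\end{align}
\end{subequations}
The ideal outcome of training with the squared loss is the minimum mean-squared error (MMSE) denoiser. For a prior $p$ and Gaussian noise of variance $\sigma^2$, let $q_{\ubm}(d\xbm)\propto\exp(-\|\ubm-\xbm\|^2/(2\sigma^2))\,p(d\xbm)$ be the posterior. The denoiser and its Jacobian are
\begin{equation}\label{Eq:MMSE}
\Dsf_\sigma(\ubm)=\E_{q_{\ubm}}[\xbm],\qquad \Jbm(\ubm)\defn\nabla\Dsf_\sigma(\ubm)=\sigma^{-2}\,\mathsf{Cov}_{q_{\ubm}}[\xbm].
\end{equation}
Gribonval~\cite{Gribonval} showed that $\Dsf_\sigma=\prox_{\gamma h}$ for a function $h$ that is smooth on the range of $\Dsf_\sigma$ and infinite elsewhere. Differentiating the optimality condition gives
\begin{equation}\label{Eq:Hess}
\gamma\nabla^2h(\Dsf_\sigma(\ubm))=\Jbm(\ubm)^{-1}-\Ibm.
\end{equation}
For a degenerate prior, these statements are read within the affine hull of its support.

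\medskip\noindent
Early convergence results for PnP-ADMM constrain the Lipschitz constant of the denoiser or of its residual~\cite{Sreehari,Ryu}. The proximal representation has since allowed PnP methods with expansive denoisers to be analyzed as nonconvex descent methods~\cite{Xu,Hurault22,Pritchard,Hurault26}. Our starting point is the theorem of Park, Shoushtari, Gan, and Kamilov~\cite{Park}, which states that $\nabla f(\xbm^k)\to\bm0$ when $\nabla h$ is $M$-Lipschitz and $\gamma M\le1/2$. By~\eqref{Eq:Hess}, that condition confines the eigenvalues of $\Jbm$ to $[2/3,2]$. Such results do not say whether the limit is close to $\xbm^\ast$. Existing recovery guarantees for PnP~\cite{Liu,Leong,Wolf} do say this, and they prove convergence too. However, they make the iteration contract, typically through a restricted isometry constant that is good enough to offset the expansion of the denoiser.

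\medskip\noindent
The experiments in~\cite{Park} show PnP-ADMM converging with an expansive denoiser and outperforming an accelerated proximal gradient method. We ask what such convergence tells us about the image. The objective gives little reassurance. For small $\gamma$, its local minimizers can be plausible images that ignore the data. For large $\gamma$, they can be averages of several wrong images that jointly fit the data. By~\eqref{Eq:MMSE}, the denoiser is strongly expansive at such an average. We show that this expansion destabilizes PnP-ADMM, even at a strict local minimizer of $f$, unless the expanding directions are almost exactly half measured.

\medskip\noindent
We turn this observation into recovery guarantees for compactly supported priors. For unmodified PnP-ADMM they need either an upper bound on the measured energy (Theorem~\ref{Th:Main}) or a finite prior in general position (Theorem~\ref{Th:Finite}). A randomized variant needs neither (Theorem~\ref{Th:Random}). These three results concern limits, when limits exist. Theorem~\ref{Th:Global} adds convergence, which is global for the randomized variant, when $\xbm^\ast$ is an identifiable regular point, $\gamma$ is large enough, and $\sigma$ and $\ebm$ are small. To our knowledge, these are the first recovery guarantees for PnP-ADMM that remain informative for arbitrarily small restricted eigenvalues and arbitrarily expansive MMSE denoisers.

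\medskip\noindent
Several ingredients have precedents. For Douglas--Rachford iterations with exact projections, every fixed point yields a solution~\cite{Elser}, a property that MMSE denoisers do not share. The closest result we know is due to Fannjiang and Zhang~\cite{Fannjiang}, who show that attracting fixed points of a Douglas--Rachford method for phase retrieval are solutions. Avoidance of unstable fixed points is the usual route to saddle avoidance~\cite{Lee,LiuYin}, and selection among minimizers by stability is known for gradient methods~\cite{Wu}. Our bound for random matrix products is in the spirit of Herman's subharmonicity method~\cite{Herman}. Noise that vanishes at global minimizers is used for global convergence in~\cite{Woj}. Our noise also vanishes at every spurious fixed point, so escape from those points has to be proved.

\section{Convergence Theory}

One assumption is in force throughout. Two more are introduced where they are needed. All proofs for this section are in the appendix.

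\begin{assumption}\label{As:Prior}
The support $\Kcal$ of $p$ is compact, has diameter $B>0$, and contains $\xbm^\ast$. The denoiser is given by~\eqref{Eq:MMSE}, $g$ is given by~\eqref{Eq:Obj}, and $\|\Abm\|\le1$.
\end{assumption}

\noindent
Compactness holds when pixel values are bounded, and the bound on $\Abm$ is a normalization. The prior may be discrete or singular. Define the commuting symmetric matrices
$$\Rbm\defn(\Ibm+\gamma\Abm^\Tsf\Abm)^{-1},\qquad\Qbm\defn\Ibm-\Rbm,\qquad\Sbm\defn\Ibm-2\Qbm,$$
and let $\cbm\defn\gamma\Rbm\Abm^\Tsf\ybm$. In the variable $\ubm^k=\xbm^k+\sbm^{k-1}$, iteration~\eqref{Eq:ADMM} reads
\begin{equation}\label{Eq:Map}
\ubm^{k+1}=\Fsf(\ubm^k),\qquad\Fsf(\ubm)\defn\Qbm\ubm+\Sbm\Dsf_\sigma(\ubm)+\cbm.
\end{equation}
Since $\|\Qbm\|<1$, all iterates converge as soon as $\zbm^k$ does. The fixed points are the solutions of
\begin{equation}\label{Eq:Fix}
\zbm=\Dsf_\sigma(\ubm),\qquad\ubm=\zbm+\sbm,\qquad\sbm=-\gamma\Abm^\Tsf(\Abm\zbm-\ybm),
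\end{equation}
and they correspond to the critical points $\zbm$ of $f$. At a fixed point we write $\Jbm=\Jbm(\ubm)$. We call the point \emph{stable} if $\nabla\Fsf(\ubm)=\Qbm+\Sbm\Jbm$ has spectral radius at most one.

\medskip\noindent
We measure accuracy against the ambiguity of the inverse problem,
$$\omega(t)\defn\max\{\|\xbm-\xbm^\ast\|:\xbm\in\Kcal,\ \|\Abm(\xbm-\xbm^\ast)\|\le t\}.$$
By compactness, $\omega$ is right-continuous. Two images whose measurements differ by at most $t$ can produce the same data with noise of norm at most $t$. Hence every estimator has worst-case error at least $\omega(t)/2$ over $\Kcal$ and such noise~\cite{Micchelli}. The prior mass near $\xbm^\ast$ enters through
$$\kappa_\sigma^2\defn\inf_{r>0}\big\{r^2-2\sigma^2\log p(\{\xbm:\|\xbm-\xbm^\ast\|\le r\})\big\}.$$
We have $\kappa_\sigma\to0$ as $\sigma\to0$, and $\kappa_\sigma=O(\sigma)$ if $\xbm^\ast$ is an atom. The next bound reduces recovery to control of the Jacobian.

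\begin{proposition}\label{Pr:Error}
Let Assumption~\ref{As:Prior} hold and $\gamma\ge1$. For a fixed point, set
$$\nu\defn\|\Jbm\|+\tr(\Abm\Jbm\Abm^\Tsf),\qquad\eta\defn\|\ebm\|+4\kappa_\sigma+\sigma\sqrt\nu.$$
Then
\begin{equation}\label{Eq:Err}
\|\zbm-\xbm^\ast\|\le\sigma\sqrt\nu+\omega\big(\eta+B/\sqrt\gamma\big).
\end{equation}
Suppose in addition that, for some $\mu\in(0,1]$,
\begin{equation}\label{Eq:REC}
\|\Abm(\xbm-\xbm^\ast)\|^2\ge\mu\|\xbm-\xbm^\ast\|^2\quad\text{for all }\xbm\in\Kcal.
\end{equation}
Then $\|\zbm-\xbm^\ast\|\le4\eta/\sqrt\mu$ whenever $\gamma\ge4/\mu$.
\end{proposition}

\noindent
If $\sigma\to0$, $\sigma^2\nu\to0$, and $\gamma\to\infty$, the right side of~\eqref{Eq:Err} tends to $\omega(\|\ebm\|)$. This is at most twice the minimax error at noise level $\|\ebm\|$. At a general local minimizer of $f$, however, $\nu$ can be of order $\sigma^{-2}$. The following theorems exclude this behavior at limits of the algorithm.

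\begin{assumption}\label{As:Half}
There is $\rho<1/2$ such that $(\xbm-\xbm')^\Tsf\Qbm(\xbm-\xbm')\le\rho\|\xbm-\xbm'\|^2$ for all $\xbm,\xbm'\in\Kcal$.
\end{assumption}

\noindent
Let $\Pbm$ be the orthogonal projector onto the row space of $\Abm$. Since $\Qbm\preceq\Pbm$, the assumption holds for all $\gamma$ if $\|\Pbm(\xbm-\xbm')\|^2\le\rho\|\xbm-\xbm'\|^2$ on $\Kcal$. This is only an upper bound, and discarding measurements preserves it.

\begin{theorem}\label{Th:Main}
Run PnP-ADMM under Assumption~\ref{As:Prior} with any $\gamma,\sigma>0$ and any $\sbm^0$. For Lebesgue-almost every $\zbm^0$, if the iterates converge, their limit is stable. At a stable fixed point, every eigenvalue $\lambda$ of $\Jbm$ with unit eigenvector $\vbm$ satisfies
\begin{equation}\label{Eq:Balance}
\lambda\,(1-2\vbm^\Tsf\Qbm\vbm)^2\le8.
\end{equation}
If Assumption~\ref{As:Half} holds and $\gamma\ge1$, every stable fixed point obeys the bounds of Proposition~\ref{Pr:Error} with
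\begin{equation}\label{Eq:Nu}
\nu\le32+\frac{6\rho n}{1-2\rho}.
\end{equation}
\end{theorem}

\noindent
Section~\ref{Sec:Ex} shows that $1/2$ cannot be replaced by any larger number. For Gaussian measurements the ambient dimension drops out of~\eqref{Eq:Nu}, and it suffices that $m$ exceed the Hausdorff dimension of $\Kcal$. Define the Gaussian width
$$\ell\defn\E\sup_{\xbm\ne\xbm'\in\Kcal}\frac{\bm\xi^\Tsf(\xbm-\xbm')}{\|\xbm-\xbm'\|},\qquad\bm\xi\sim\mathcal N(\bm0,\Ibm).$$

\begin{corollary}\label{Co:Gauss}
Fix $p$ and $\xbm^\ast$ as in Assumption~\ref{As:Prior}. Let $\Abm=\Gam/\|\Gam\|$, where $\Gam\in\R^{m\times n}$ has independent standard Gaussian entries. Suppose that $\Theta\defn\sqrt m+\ell+t\le\sqrt n/3$ for some $t>0$. With probability at least $1-2\exp(-t^2/2)$, all stable fixed points, for all $\ebm$, $\sigma>0$, and $\gamma\ge1$, satisfy $\nu\le32+27\Theta^2$. If also $\ebm=\bm0$ and $\Kcal$ has zero $m$-dimensional Hausdorff measure, then with the same probability their errors tend to zero uniformly as $\sigma\to0$ and $\gamma\to\infty$.
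\end{corollary}

\noindent
For bounded $k$-sparse images, $\ell^2=O(k\log(\erm n/k))$. The corollary thus applies with $m=k+1$ when $k/n$ is small. Operators such as blurs need not satisfy Assumption~\ref{As:Half}. For the MMSE denoiser of a finite dataset, a genericity condition can replace it.

\begin{theorem}\label{Th:Finite}
Let Assumption~\ref{As:Prior} hold with $\Kcal$ finite. Suppose that every subset of $\Kcal$ that lies on a sphere is affinely independent. For every $\Abm$ and $\ybm$, and for all but finitely many $\gamma>0$, we have $\sigma^2\nu\to0$ as $\sigma\to0$, uniformly over the stable fixed points.
\end{theorem}

\noindent
The condition on $\Kcal$ holds for affinely independent images, and almost surely for independent samples from a density.

\medskip\noindent
Inequality~\eqref{Eq:Balance} leaves a gap when $\vbm^\Tsf\Qbm\vbm\approx1/2$, where the primal and dual updates can cancel. Varying the dual step removes this cancellation. For a state $\wbm=(\zbm,\sbm)$, let $\xbm=\prox_{\gamma g}(\zbm-\sbm)$ and $\ubm(\wbm)=\xbm+\sbm$, and define the residual
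$$\del(\wbm)\defn\big(\Dsf_\sigma(\ubm(\wbm))-\zbm,\ \xbm-\Dsf_\sigma(\ubm(\wbm))\big)\in\R^{2n}.$$
Its zeros are the fixed points~\eqref{Eq:Fix}. Given $\alpha\in(0,1]$ and $\epsilon>0$, \emph{randomized PnP-ADMM} is
\begin{equation}\label{Eq:Rand}
\wbm^{k+1}=\wbm^k+\Ebm(\tau_k)\del(\wbm^k)+\epsilon\|\del(\wbm^k)\|\bm\xi^k,\qquad\Ebm(\tau)\defn\mathsf{diag}(\Ibm,\tau\Ibm).
\end{equation}
Here $\tau_k$ is uniform on $[1-\alpha,1]$, $\bm\xi^k$ is standard Gaussian, and all draws are independent. Setting $\alpha=\epsilon=0$ gives~\eqref{Eq:ADMM}. The randomization changes neither the fixed points nor the number of denoiser calls per iteration.

\begin{theorem}\label{Th:Random}
Run~\eqref{Eq:Rand} under Assumption~\ref{As:Prior}, with any $\gamma,\sigma,\epsilon>0$, from any state that is not a fixed point. Almost surely,
$$\del(\wbm^k)\to\bm0\quad\Longrightarrow\quad\liminf_{k\to\infty}\|\Jbm(\ubm(\wbm^k))\|\le\frac{8\erm}{\alpha}<\frac{22}{\alpha}.$$
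In particular, for $\gamma\ge1$, any fixed point to which the iterates converge obeys the bounds of Proposition~\ref{Pr:Error} with $\nu\le22(m+1)/\alpha$, almost surely.
\end{theorem}

\noindent
The Jacobian bound is independent of the dimension, the prior, the operator, $\gamma$, $\sigma$, and $\epsilon$. By contrast, the global Lipschitz constant of $\Dsf_\sigma$ can be of order $B^2/\sigma^2$.

\medskip\noindent
The results so far do not say that a limit exists. A local condition on the true image provides one.

\begin{assumption}\label{As:Reg}
Near $\xbm^\ast$, the set $\Kcal$ is an embedded $C^2$ submanifold without boundary, possibly a single point, on which $p$ has a continuous positive density. The matrix $\Abm$ is injective on the tangent space at $\xbm^\ast$, and no other $\xbm\in\Kcal$ satisfies $\Abm\xbm=\Abm\xbm^\ast$.
\end{assumption}

\noindent
Assumption~\ref{As:Reg} implies~\eqref{Eq:REC} for some $\mu>0$. Near $\xbm^\ast$ this follows from injectivity on the tangent space, and away from $\xbm^\ast$ it follows from compactness.

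\begin{theorem}\label{Th:Global}
Let Assumptions~\ref{As:Prior} and~\ref{As:Reg} hold. Fix $\gamma\ge4/\mu$, $\alpha\in(0,1]$, and $0<\epsilon\le\sqrt{\alpha/(30n)}$. For all sufficiently small $\sigma$ and $\|\ebm\|$, there is a fixed point $\widehat\wbm=(\widehat\zbm,\widehat\sbm)$ with
$$\|\widehat\zbm-\xbm^\ast\|\le\frac4{\sqrt\mu}\Big(\|\ebm\|+4\kappa_\sigma+\sigma\sqrt{2(m+1)}\Big)$$
and the following properties.
\begin{enumerate}
\item[(a)] It attracts a neighborhood under PnP-ADMM. It is the only stable fixed point if Assumption~\ref{As:Half} holds, or if $\ebm=\bm0$ and $\Kcal$ and $\gamma$ are as in Theorem~\ref{Th:Finite}.
\item[(b)] Randomized PnP-ADMM converges to it almost surely from every state that is not a fixed point.
\end{enumerate}
\end{theorem}

\noindent
Part (b) holds however many spurious local minimizers $f$ has. It gives no rate, and its proof uses rare large values of the dither to reach the basin of $\widehat\wbm$. A polynomial rate should not be expected in this generality. For the uniform prior on $\{0,1\}^n$ the denoiser is a coordinatewise sigmoid, while recovery from one measurement is a subset-sum problem.

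\section{Analytical Evaluation}\label{Sec:Ex}

We examine one family of priors in closed form. It shows that the theory above does not follow from a benign objective, and that the threshold in Assumption~\ref{As:Half} is sharp.

\begin{proposition}\label{Pr:Ex}
Let $n=3$, $\Abm=(0,1,0)$, $\xbm^\ast=\bm0$, and $\ybm=0$.
\begin{enumerate}
\item[(a)] There is a three-point prior that satisfies Assumptions~\ref{As:Prior}--\ref{As:Reg} with $\rho=1/4$ and $\mu=1/20$ such that, for every $\gamma>0$ and all small $\sigma$, the objective $f$ has a strict local minimizer at distance at least $3/2$ from $\xbm^\ast$.
\item[(b)] For every $\gamma>1$ and all small $\sigma$, there is a five-point prior that satisfies~\eqref{Eq:REC} with $\mu=1/11$ and the inequality of Assumption~\ref{As:Half} with $\rho=1/2+\sigma$, for which PnP-ADMM has an attracting fixed point at distance at least $3/2$ from $\xbm^\ast$.
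\end{enumerate}
In both cases $\xbm^\ast$ has prior mass $1/2$.
\end{proposition}

\begin{proof}
Let $\vbm_1,\vbm_2,\vbm_3$ be orthonormal with $\vbm_3=(0,0,1)$, and let $0\le b\le\sigma$. Put mass $1/2$ at $\bm0$ and spread the rest equally over the points $\pm\vbm_1\pm b\vbm_2+2\vbm_3$. At $\ubm=t\vbm_3$ these points have total posterior mass
$$\theta(t)=\Big(1+\exp\frac{5+b^2-4t}{2\sigma^2}\Big)^{-1},$$
and $\Dsf_\sigma(\ubm)=2\theta(t)\vbm_3$. For small $\sigma$, the intermediate value theorem gives $t\in[3/2,2]$ with $t=2\theta(t)$. Then $\zbm=\ubm=t\vbm_3$ solves~\eqref{Eq:Fix} for every $\gamma$. At this point $1-\theta$ is exponentially small in $\sigma^{-2}$, and
$$\sigma^2\Jbm=\theta\,\vbm_1\vbm_1^\Tsf+\theta b^2\,\vbm_2\vbm_2^\Tsf+4\theta(1-\theta)\,\vbm_3\vbm_3^\Tsf.$$

(a) Take $b=0$ and $\vbm_1=(\sqrt3/2,1/2,0)$. For differences $\dbm$ of distinct atoms, $\|\Abm\dbm\|^2/\|\dbm\|^2$ is $1/4$ or $1/20$, which gives $\rho$ and $\mu$. By~\eqref{Eq:Hess}, in the basis $\vbm_1,\vbm_3$ of the affine hull,
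$$\gamma\nabla^2f(\zbm)=\mathsf{diag}\Big(\frac{\sigma^2}\theta-1+\frac\gamma4,\ \frac{\sigma^2}{4\theta(1-\theta)}-1\Big).$$
This is positive definite for $\gamma\ge4$ and small $\sigma$. For $\gamma<4$, the atom $\abm=\vbm_1+2\vbm_3$ is the unique nearest atom to $\ubm_0=(\Ibm-\gamma\Abm^\Tsf\Abm)\abm$. Indeed, the other two squared distances are larger by $4-\gamma$ and $5-\gamma/2$. Thus $\Dsf_\sigma\to\abm$ and $\Jbm\to\bm0$ uniformly near $\ubm_0$. The map $(\Ibm-\gamma\Abm^\Tsf\Abm)\Dsf_\sigma$ is then a contraction of a small ball around $\ubm_0$. Its fixed point gives a critical point near $\abm$, which is a strict local minimizer by~\eqref{Eq:Hess}.

(b) Here $\Sbm=\mathsf{diag}(1,-r,1)$ with $r=(\gamma-1)/(\gamma+1)$. Take
$$b=\frac\sigma{\sqrt2},\qquad\vbm_1=\frac{(\sqrt r,1,0)}{\sqrt{1+r}},\qquad\vbm_2=\frac{(1,-\sqrt r,0)}{\sqrt{1+r}},$$
so that $\vbm_1^\Tsf\Sbm\vbm_1=0$ and $\vbm_2^\Tsf\Sbm\vbm_2=1-r$. A difference $\dbm$ of atoms has $\dbm^\Tsf\Sbm\dbm\ge0$ unless $\dbm=\pm2\vbm_1\pm2b\vbm_2$. In that case $\dbm^\Tsf\Sbm\dbm\ge-2b\|\dbm\|^2$, which gives $\rho$. Each nonzero atom has $\|\Abm\abm\|\ge1/\sqrt2-b$ and $\|\abm\|^2=5+b^2$, which gives $\mu$.

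Now write $\nabla\Fsf=\frac12(\Ibm+\Sbm(2\Jbm-\Ibm))$. On the plane of $\vbm_1,\vbm_2$, the matrix $\Sbm(2\Jbm-\Ibm)$ has trace $(\theta-1)(1-r)$ and determinant $r(1-\theta)(2\theta/\sigma^2-1)$. Both tend to zero. The eigenvalue of $\nabla\Fsf$ along $\vbm_3$ is $4\theta(1-\theta)/\sigma^2$. Hence the eigenvalues of $\nabla\Fsf$ tend to $1/2$, $1/2$, and $0$, and the fixed point is attracting.
\end{proof}

\noindent
In case (a), no step-size removes the spurious minimizers. Nevertheless, for $\gamma\ge80$ and almost every initialization, PnP-ADMM can converge only to a point within $O(\sigma)$ of the truth. In case (b), the spurious point attracts PnP-ADMM, but for small $\sigma$ the randomized iteration avoids it by Theorem~\ref{Th:Random}.

\section{Conclusion}

Expansiveness is usually treated as an obstacle to the convergence of PnP methods. For MMSE denoisers it also marks outputs that average incompatible images, and PnP-ADMM rejects such outputs under Assumption~\ref{As:Half}, for generic finite priors, or after randomization. With small $\sigma$ and large $\gamma$, convergence then implies nearly minimax accuracy. Our analysis is limited to exact MMSE denoisers, compactly supported priors, and least-squares data fidelity. It concerns exact convergence, and it leaves open the corresponding statements for a finite stopping tolerance and for trained networks.

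\appendix
\section{Appendix}

Since $\Kcal$ is compact, $\Dsf_\sigma$ is real analytic and takes values in the convex hull of $\Kcal$. The Jacobian $\Jbm$ is symmetric, positive semidefinite, and bounded. It is also Lipschitz, because its derivative is $\sigma^{-4}$ times a third central moment of $q_{\ubm}$.

\subsection{Proof of Proposition~\ref{Pr:Error}}

Fix $r>0$. Let $\pi$ be $p$ conditioned on the closed ball of radius $r$ around $\xbm^\ast$, and let $\bar\xbm$ be its mean. Set $\kappa^2=r^2+2\sigma^2\mathsf{KL}(\pi\|p)$, which is the expression minimized in $\kappa_\sigma^2$. By the Gibbs variational principle, $q_{\ubm}$ minimizes $\E_q\|\ubm-\xbm\|^2+2\sigma^2\mathsf{KL}(q\|p)$ over distributions $q$. Comparing with $\pi$ gives
$$\|\ubm-\zbm\|^2\le\|\ubm-\bar\xbm\|^2+\kappa^2.$$
Put $\dbm=\zbm-\bar\xbm$ and $\bar\ebm=\ybm-\Abm\bar\xbm$. By~\eqref{Eq:Fix}, $\ubm-\zbm=-\gamma\Abm^\Tsf(\Abm\dbm-\bar\ebm)$. Expanding the square yields
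$$\gamma\big(\|\Abm\dbm\|^2-\|\bar\ebm\|^2\big)\le2\gamma(\Abm\dbm-\bar\ebm)^\Tsf\Abm\dbm\le\|\dbm\|^2+\kappa^2.$$
Thus $\|\Abm\dbm\|\le\|\bar\ebm\|+(\|\dbm\|+\kappa)/\sqrt\gamma$. Write $\Delta=\|\zbm-\xbm^\ast\|$. We use $\|\bar\xbm-\xbm^\ast\|\le\kappa$ and $\gamma\ge1$, and then minimize over $r$, to obtain
\begin{equation}\label{Eq:Data}
\|\Abm(\zbm-\xbm^\ast)\|\le\|\ebm\|+4\kappa_\sigma+\Delta/\sqrt\gamma.
\end{equation}
Choose a unit vector $\vbm$ with $\vbm^\Tsf(\zbm-\xbm^\ast)=\Delta$. By~\eqref{Eq:MMSE},
$$\E_{q_{\ubm}}\big[(\vbm^\Tsf(\xbm-\zbm))^2+\|\Abm(\xbm-\zbm)\|^2\big]\le\sigma^2\nu.$$
So some $\xbm\in\Kcal$ has both $|\vbm^\Tsf(\xbm-\zbm)|$ and $\|\Abm(\xbm-\zbm)\|$ at most $\sigma\sqrt\nu$. With~\eqref{Eq:Data}, this gives
$$\Delta\le\sigma\sqrt\nu+\|\xbm-\xbm^\ast\|\le\sigma\sqrt\nu+\omega\big(\eta+\Delta/\sqrt\gamma\big).$$
Since $\Delta\le B$, we get~\eqref{Eq:Err}. Under~\eqref{Eq:REC} we have $\omega(t)\le t/\sqrt\mu$. For $\gamma\mu\ge4$ it follows that $\Delta\le2\eta/\sqrt\mu+\Delta/2$, which is the second claim. \qed

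\subsection{Proof of Theorem~\ref{Th:Main}}

\emph{Step 1: reduction to an almost everywhere nonsingular map.}
All posteriors are equivalent to $p$. Hence $\ker\Jbm(\ubm)$ does not depend on $\ubm$, and neither does $\mathcal W=\ker\Qbm\cap\ker\Jbm$. Both $\nabla\Fsf$ and its transpose vanish on $\mathcal W$. Therefore $\Fsf$ is invariant under translations by $\mathcal W$ and maps into a single translate $\mathcal H$ of $\mathcal W^\perp$. The Jacobian of $\Fsf|_{\mathcal H}$ has the same nonzero eigenvalues as $\nabla\Fsf$.

Let $\abm\in\Kcal$ have maximal norm. As $t\to\infty$, the posterior $q_{t\abm}$ concentrates at $\abm$, so $\|\Jbm(t\abm)\|<1$ for large $t$. At such a point suppose that $\nabla\Fsf\,\dbm=\bm0$, that is, $\dbm=-\Sbm(2\Jbm-\Ibm)\dbm$. We have $\|\Sbm\|\le1$, and the spectrum of $2\Jbm-\Ibm$ lies in $[-1,1)$. This forces $\Jbm\dbm=\bm0$, and then $\Qbm\dbm=\bm0$, so $\dbm\in\mathcal W$.

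The Jacobian determinant of $\Fsf|_{\mathcal H}$ is thus analytic and not identically zero, so it vanishes only on a null set. By the inverse function theorem, preimages of null sets under $\Fsf|_{\mathcal H}$ are null.

\medskip\noindent
\emph{Step 2: limits are stable.}
This is the standard avoidance argument~\cite{Lee}, in a form that allows a singular Jacobian at the fixed point. Let $\Mbm$ be the Jacobian of $\Fsf|_{\mathcal H}$ at a fixed point that is not stable. Split $\mathcal W^\perp=\mathcal E_1\oplus\mathcal E_2$ into the invariant subspaces for eigenvalues of modulus above one and at most one. For small $c>0$, there are norms on them with
$$|\Mbm\dbm_1|\ge(1+4c)|\dbm_1|,\qquad|\Mbm\dbm_2|\le(1+c)|\dbm_2|.$$
In the maximum of these norms, $\Fsf$ minus its linearization is $c$-Lipschitz on a closed ball around the fixed point. If the difference of two points of the ball has $|\dbm_1|\ge|\dbm_2|$, the difference of their images has $|\dbm_1^+|\ge(1+3c)|\dbm_1|\ge|\dbm_2^+|$. Two distinct such points therefore cannot both stay in the ball forever. The closed set of points that stay meets each translate of $\mathcal E_1$ at most once, and so it is null by Fubini's theorem.

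The interiors of countably many such balls cover the unstable fixed points. An orbit that converges to one of these points enters one of the countably many null sets. By Step 1, the corresponding $\ubm^1$ form a null set in $\R^n$. Since $\ubm^1=\Rbm\zbm^0+\Qbm\sbm^0+\cbm$ and $\Rbm$ is invertible, so do the corresponding $\zbm^0$.

\medskip\noindent
\emph{Step 3: proof of~\eqref{Eq:Balance}.}
For real $|t|<1$, define the symmetric matrix $\bm K_t=t(\Ibm-t\Qbm)^{-1}\Sbm$. At a stable fixed point,
$$0\ne\det(\Ibm-t\nabla\Fsf)=\det(\Ibm-t\Qbm)\,\det\big(\Ibm-\Jbm^{1/2}\bm K_t\Jbm^{1/2}\big).$$
The last matrix is symmetric, depends continuously on $t$, and equals $\Ibm$ at $t=0$. It is therefore positive definite for all $|t|<1$. For $|t|\le1/2$ we have
$$\bm K_t=t\Sbm+t^2\Qbm(\Ibm-t\Qbm)^{-1}\Sbm\succeq t\Sbm-2t^2\Ibm.$$
With $\beta=\vbm^\Tsf\Sbm\vbm\in[-1,1]$, this gives $\lambda(t\beta-2t^2)\le1$. Taking $t=\beta/4$ proves~\eqref{Eq:Balance}.

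\medskip\noindent
\emph{Step 4: proof of~\eqref{Eq:Nu}.}
Stability gives $|\tr(\Qbm+\Sbm\Jbm)|\le n$. Since $0\le\tr\,\Qbm\le n$,
\begin{equation}\label{Eq:Trace}
-2n\le\tr(\Sbm\Jbm)\le n.
\end{equation}
For independent $\xbm,\xbm'\sim q_{\ubm}$, we have $2\sigma^2\Jbm=\E[(\xbm-\xbm')(\xbm-\xbm')^\Tsf]$. Assumption~\ref{As:Half} thus gives $\tr(\Qbm\Jbm)\le\rho\,\tr\,\Jbm$. Together with~\eqref{Eq:Trace}, this yields $(1-2\rho)\tr\,\Jbm\le n$ and
$$\tr(\Qbm\Jbm)\le\frac{\rho n}{1-2\rho}.$$
If $\|\Jbm\|>32$, then~\eqref{Eq:Balance} gives $\vbm^\Tsf\Qbm\vbm>1/4$ for a top eigenvector, so $\|\Jbm\|\le4\tr(\Qbm\Jbm)$. Finally, $\|\Abm\|\le1$ and $\gamma\ge1$ imply $\Abm^\Tsf\Abm\preceq2\Qbm$. Hence $\nu\le32+6\tr(\Qbm\Jbm)$. \qed

\subsection{Proof of Corollary~\ref{Co:Gauss}}

We use two standard Gaussian bounds, each of which fails with probability at most $\exp(-t^2/2)$~\cite{Gordon,Davidson}. First, $\|\Gam\dbm\|\le(\sqrt m+\ell+t)\|\dbm\|$ for all $\dbm\in\Kcal-\Kcal$. Second, the $m$th singular value of $\Gam$ is at least $\sqrt n-\sqrt m-t\ge2\sqrt n/3$. Together they give $\|\Pbm\dbm\|\le3\Theta\|\dbm\|/(2\sqrt n)$. Assumption~\ref{As:Half} then holds for all $\gamma$ with $\rho=9\Theta^2/(4n)\le1/4$, and~\eqref{Eq:Nu} gives the first claim.

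By~\eqref{Eq:Err}, it remains to show that $\omega(0)=0$ almost surely. This is a known covering argument~\cite{Baranski}. For an integer $j\geq1$, cover $\{\xbm\in\Kcal:\|\xbm-\xbm^\ast\|\ge1/j\}$ by balls with centers $\abm_i$ in this set and radii $r_i$, with $\sum_ir_i^m$ arbitrarily small. If $\|\Gam\|\le j$ and the $i$th ball contains a solution of $\Gam\xbm=\Gam\xbm^\ast$, then $\|\Gam(\abm_i-\xbm^\ast)\|\le jr_i$. This has probability at most $C_m(j^2r_i)^m$. Summing over $i$, refining the cover, and taking the union over $j$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{Th:Finite}}

Let $\mathcal S\subseteq\Kcal$ be affinely independent with $|\mathcal S|\ge2$. For real weights $(\theta_{\abm})_{\abm\in\mathcal S}$, put $\zbm=\sum\theta_{\abm}\abm$. Require that $\sum\theta_{\abm}=1$ and that $\zbm-\gamma\Abm^\Tsf(\Abm\zbm-\ybm)$ be equidistant from the points of $\mathcal S$. This is a square linear system in the weights, with coefficients affine in $\gamma$.

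At $\gamma=0$ the system has a unique solution, namely the barycentric coordinates of the circumcenter of $\mathcal S$. It is therefore nonsingular for all but finitely many $\gamma$, and its solution is rational in $\gamma$. Hence
$$\chi_{\mathcal S}(\gamma)\defn\sum_{\abm\in\mathcal S}\theta_{\abm}(\gamma)\,(\abm-\zbm(\gamma))^\Tsf\Sbm(\gamma)(\abm-\zbm(\gamma))$$
is also rational. Since $\Sbm(0)=\Ibm$, the value $\chi_{\mathcal S}(0)$ is the squared circumradius, which is positive. We exclude the finitely many $\gamma$ at which, for some $\mathcal S$, the system is singular or $\chi_{\mathcal S}$ vanishes.

Now take $\sigma_j\to0$ and stable fixed points $\ubm_j$, which are bounded by~\eqref{Eq:Fix}. Along a subsequence, $\ubm_j\to\ubm$ and the posterior weights converge. The support $\mathcal S$ of the limiting weights consists of atoms nearest to $\ubm$, so it is affinely independent. If $|\mathcal S|\ge2$, the limiting weights solve the system above. Then~\eqref{Eq:Trace} gives
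$$\chi_{\mathcal S}(\gamma)=\lim_j\sigma_j^2\,\tr(\Sbm\Jbm_j)=0,$$
which was excluded. Thus $|\mathcal S|=1$ and $\sigma_j^2\tr\,\Jbm_j\to0$ along the subsequence. The original sequence was arbitrary and $\nu\le2\tr\,\Jbm$, so the theorem follows. \qed

\subsection{Proof of Theorem~\ref{Th:Random}}

Write $\del^k=\del(\wbm^k)$. We may replace $\|\del^k\|\bm\xi^k$ by $\Xibm_k\del^k$, where $\Xibm_k$ is a $2n\times2n$ matrix of independent standard Gaussians. This does not change the law of the Markov chain. Since $\ubm(\wbm)=\Rbm\zbm+\Qbm\sbm+\cbm$, the Jacobian of $\del$ is
\begin{equation}\label{Eq:G}
\Gbm(\Jbm)=\begin{pmatrix}\Jbm\Rbm-\Ibm&\Jbm\Qbm\\\Rbm-\Jbm\Rbm&-\Rbm-\Jbm\Qbm\end{pmatrix},\qquad\Jbm=\Jbm(\ubm(\wbm)).
\end{equation}
It is bounded and Lipschitz in $\wbm$. With $\bar\Gbm_k$ its average over the segment $[\wbm^k,\wbm^{k+1}]$,
\begin{equation}\label{Eq:Res}
\del^{k+1}=\big(\Ibm+\bar\Gbm_k(\Ebm(\tau_k)+\epsilon\Xibm_k)\big)\del^k.
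\end{equation}

\noindent
\emph{Step 1: scalar inequalities.}
For real $a,b$, a standard Gaussian $\xi$, and $\tau$ uniform on $[1-\alpha,1]$,
\begin{equation}\label{Eq:Log}
\E\log|a+b\xi|\ge\log\max\Big\{\frac{|a|}2,\frac{|b|}{\erm}\Big\},\qquad\E\log|a+b\tau|\ge\log\frac{\alpha\max\{|a|,|b|\}}{2\erm}.
\end{equation}
To prove the first, note that $\Prob(|a+b\xi|\le t)$ is nonincreasing in $|a|$, so the expectation is nondecreasing in $|a|$. Replacing $a$ by $0$ and using $\E\log|\xi|>-1$ gives one bound. For the other, replace $a$ by $a\cos\phi$ and average over $\phi$, using $\frac1\pi\int_0^\pi\log|\cos\phi-t|\,d\phi\ge-\log2$ for all real $t$.

For the second, if $|a|\le|b|$, use $\E\log|\tau-t|\ge\log(\alpha/(2\erm))$, where the minimum is at the midpoint of the interval. If $|a|>|b|$, use $|a+b\tau|\ge|a|(1-\tau)$ and $\E\log(1-\tau)=\log(\alpha/\erm)$.

\medskip\noindent
\emph{Step 2: growth for a frozen Jacobian.}
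Fix $\Lambda>8\erm/\alpha$. Let $\Jbm\succeq\bm0$ satisfy $\|\Jbm\|\ge\Lambda$, and let $\Gbm=\Gbm(\Jbm)$. Then $\Ibm+\Gbm\Ebm(\tau)=\Mbm_0+\tau\Mbm_1$, where
$$\Mbm_0=\begin{pmatrix}\Jbm\Rbm&\bm0\\\Rbm-\Jbm\Rbm&\Ibm\end{pmatrix},\qquad\Mbm_1=\begin{pmatrix}\bm0&\Jbm\Qbm\\\bm0&-\Rbm-\Jbm\Qbm\end{pmatrix}.$$
The matrices $\Jbm^{1/2}\Rbm\Jbm^{1/2}$ and $\Jbm^{1/2}\Qbm\Jbm^{1/2}$ sum to $\Jbm$, so one of them has norm at least $\Lambda/2>2$. In the first case, $\Mbm_0$ has an eigenvalue at least $\Lambda/2$. In the second case, $\Mbm_1$ has an eigenvalue of modulus at least $\Lambda/2$, because $\Rbm+\Jbm\Qbm=\Ibm+(\Jbm-\Ibm)\Qbm$ has the same spectrum as $\Rbm+\Qbm^{1/2}\Jbm\Qbm^{1/2}$.

Each of $\Mbm_0-\Ibm$ and $\Mbm_1$ equals $\Gbm$ times a coordinate projector. Hence $\|\Mbm_0^{N-1}\Gbm\|\ge\|\Mbm_0^{N-1}(\Mbm_0-\Ibm)\|$ and $\|\Mbm_1^{N-1}\Gbm\|\ge\|\Mbm_1^N\|$. So for some $i\in\{0,1\}$,
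\begin{equation}\label{Eq:Pow}
\|\Mbm_i^{N-1}\Gbm\|\ge(\Lambda/2)^{N-1}\quad\text{for all }N\ge1.
\end{equation}

Let $\bm L_j=\Mbm_0+\tau_j\Mbm_1+\epsilon\Gbm\Xibm_j$ and $\dbm^N=\bm L_{N-1}\cdots\bm L_0\dbm^0$, where $\|\dbm^0\|=1$. Fix unit vectors $\abm,\bbm$. Given all variables except $\Xibm_0$, the scalar $\abm^\Tsf\dbm^N$ is Gaussian with standard deviation at least $\epsilon|\abm^\Tsf\bm L_{N-1}\cdots\bm L_1\Gbm\bbm|$. By~\eqref{Eq:Log},
$$\E\log\|\dbm^N\|\ge\log(\epsilon/\erm)+\E\log|\abm^\Tsf\bm L_{N-1}\cdots\bm L_1\Gbm\bbm|.$$
Given all factors except $\bm L_j$, the last scalar has the form $a+b\tau_j+c\xi$. Here $a$ and $b$ are its values with $\bm L_j$ replaced by $\Mbm_0$ and by $\Mbm_1$. By~\eqref{Eq:Log}, we may therefore replace $\bm L_j$ by $\Mbm_i$ at the cost of subtracting $\log(4\erm/\alpha)$. Fubini's theorem applies because the positive parts of the logarithms are integrable. We make this replacement for $j=1,\dots,N-1$, maximize over $\abm,\bbm$, and use~\eqref{Eq:Pow}. The result is
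\begin{equation}\label{Eq:Grow}
\E\log\|\dbm^N\|\ge\log\frac\epsilon\erm+(N-1)\log\frac{\alpha\Lambda}{8\erm}.
\end{equation}
Fix $N$ so that the right side is at least $2$. This $N$ does not depend on $\Jbm$ or $\dbm^0$.

\medskip\noindent
\emph{Step 3: uniform integrability.}
The two halves of $\del(\wbm)$ sum to $\cbm-\Qbm\zbm-\Rbm\sbm$, which is affine in $\wbm$. Given $\wbm^k$ and $\tau_k$, its value at $\wbm^{k+1}$ is Gaussian with covariance
$$\epsilon^2\|\del^k\|^2(\Qbm^2+\Rbm^2)\succeq\tfrac12\epsilon^2\|\del^k\|^2\Ibm.$$
Its first coordinate is at most $\sqrt2\|\del^{k+1}\|$ in absolute value. Hence, if $\del^k\ne\bm0$,
$$\Prob\big(\|\del^{k+1}\|\le t\|\del^k\|\ \big|\ \wbm^k\big)\le2t/\epsilon\quad\text{for all }t>0.$$
In particular, almost surely no $\del^k$ vanishes. Also, \eqref{Eq:Res} gives $\|\del^{k+1}\|\le C(1+\|\Xibm_k\|)\|\del^k\|$. The increments of $\log\|\del^k\|$ therefore have conditional second moments bounded uniformly in the state.

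\medskip\noindent
\emph{Step 4: the nonlinear iteration.}
We claim that there is $t_0>0$ such that
\begin{equation}\label{Eq:Drift}
0<\|\del^0\|\le t_0\ \text{ and }\ \|\Jbm(\ubm(\wbm^0))\|\ge\Lambda\quad\Longrightarrow\quad\E\log\frac{\|\del^N\|}{\|\del^0\|}\ge1.
\end{equation}
Otherwise there is a sequence of violating initial states with $\|\del^0\|\to0$. Along a subsequence, the Jacobians converge to some $\Jbm$ and $\del^0/\|\del^0\|\to\dbm^0$. Drive all these chains with the same $\tau_j$ and $\Xibm_j$. For each realization, the first $N$ steps have length $O(\|\del^0\|)$, so $\bar\Gbm_j\to\Gbm(\Jbm)$ for $j<N$. By~\eqref{Eq:Res}, $\del^N/\|\del^0\|\to\dbm^N$, which is almost surely nonzero by~\eqref{Eq:Grow}. By Step 3 the expectations converge to $\E\log\|\dbm^N\|\ge2$, a contradiction.

Let $Y_j=\log\|\del^{(j+1)N}\|-\log\|\del^{jN}\|$. By Step 3 and the strong law for martingales, the averages of $Y_j-\E[Y_j\mid\wbm^{jN}]$ tend to zero almost surely. Consider the event that $\del^k\to\bm0$ and $\|\Jbm(\ubm(\wbm^k))\|\ge\Lambda$ for all large $k$. On this event, \eqref{Eq:Drift} gives $\E[Y_j\mid\wbm^{jN}]\ge1$ for all large $j$. Hence $\log\|\del^{jN}\|\to+\infty$ almost surely on it, and the event must be null. Letting $\Lambda$ decrease to $8\erm/\alpha$ along a sequence proves the first claim. The second follows from $\tr(\Abm\Jbm\Abm^\Tsf)\le m\|\Jbm\|$. \qed

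\subsection{Proof of Theorem~\ref{Th:Global}}

\emph{Step 1: a linear model.}
Let $\Pibm$ be an orthogonal projector, possibly zero, such that $\Abm$ is injective on its range. For $\wbm=(\zbm,\sbm)$, put $\xbm=\Rbm(\zbm-\sbm)$ and $\zbm'=\Pibm(\xbm+\sbm)$. Then $\Gbm(\Pibm)\wbm=(\abm,\rbm)$, where $\abm=\zbm'-\zbm$ and $\rbm=\xbm-\zbm'$. We have
$$\sbm+\rbm+\abm=-\gamma\Abm^\Tsf\Abm\xbm,\qquad(\zbm')^\Tsf(\sbm+\rbm)=0.$$
If $\abm=\rbm=\bm0$, these identities give $\Abm\zbm=\bm0$ with $\zbm$ in the range of $\Pibm$, so $\wbm=\bm0$. Thus $\Gbm(\Pibm)$ is invertible. In general, we pair the first identity with $\xbm=\zbm+\abm+\rbm$ and subtract the second to get
$$\zbm^\Tsf\abm+\sbm^\Tsf\rbm\le-\|\abm\|^2-\|\rbm\|^2-\abm^\Tsf\rbm.$$
Let $\bar\tau=\E\tau\ge1/2$ and $V(\wbm)=\|\zbm\|^2+\|\sbm\|^2/\bar\tau$. A direct calculation gives $1-\E[\tau^2]/\bar\tau\ge\alpha/3$. For $\wbm^+=\wbm+(\Ebm(\tau)+\epsilon\Xibm)\Gbm(\Pibm)\wbm$, it follows that
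$$\E V(\wbm^+)-V(\wbm)\le-\|\abm+\rbm\|^2-\frac\alpha3\|\rbm\|^2+3n\epsilon^2\|(\abm,\rbm)\|^2\le-\frac\alpha{90}\|(\abm,\rbm)\|^2.$$
The last step uses $\|(\abm,\rbm)\|^2\le3\|\abm+\rbm\|^2+3\|\rbm\|^2$ and $3n\epsilon^2\le\alpha/10$. By invertibility of $\Gbm(\Pibm)$ and Minkowski's inequality, there are $c,C>0$ such that, for all $\wbm,\bbm\in\R^{2n}$,
\begin{equation}\label{Eq:Lyap}
\Big(\E V\big(\wbm+(\Ebm(\tau)+\epsilon\Xibm)(\Gbm(\Pibm)\wbm+\bbm)\big)\Big)^{1/2}\le(1-c)V(\wbm)^{1/2}+C\|\bbm\|.
\end{equation}

\noindent
\emph{Step 2: the accurate fixed point.}
From now on, $\Pibm$ projects onto the tangent space at $\xbm^\ast$. We claim that
\begin{equation}\label{Eq:Laplace}
\Dsf_\sigma(\ubm)\to\xbm^\ast\quad\text{and}\quad\Jbm(\ubm)\to\Pibm\quad\text{as }(\sigma,\ubm)\to(0,\xbm^\ast).
\end{equation}
This is Laplace's method. Take a $C^2$ chart $\varphi$ on a small closed ball, with $\varphi(\bm0)=\xbm^\ast$ and $\nabla\varphi(\bm0)$ an isometry. The rest of $\Kcal$ is at positive distance from $\xbm^\ast$, so its posterior mass is exponentially small in $\sigma^{-2}$. This settles the case of an isolated point.

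Otherwise, for $\ubm$ near $\xbm^\ast$, the Hessian of $\tbm\mapsto\frac12\|\ubm-\varphi(\tbm)\|^2$ lies between $\Ibm/2$ and $2\Ibm$ on the ball. It tends to $\Ibm$ as $(\ubm,\tbm)\to(\xbm^\ast,\bm0)$, and the minimizer $\tbm_{\ubm}$ tends to $\bm0$. Substitute $\tbm=\tbm_{\ubm}+\sigma\bm\zeta$. By dominated convergence, the first two posterior moments of $(\varphi(\tbm)-\varphi(\tbm_{\ubm}))/\sigma$ tend to those of $\mathcal N(\bm0,\Pibm)$. This proves~\eqref{Eq:Laplace}.

Let $\wbm_0=(\xbm^\ast,\bm0)$. By~\eqref{Eq:Laplace}, $\del(\wbm_0)\to\bm0$ as $(\sigma,\ebm)\to(0,\bm0)$. Moreover, for any $\vartheta>0$ there is a closed ball $\mathcal B$ around $\wbm_0$ on which $\|\nabla\del-\Gbm(\Pibm)\|\le\vartheta$ for all small $\sigma$ and $\ebm$. For small $\vartheta$, and then small $\sigma$ and $\ebm$, the map $\wbm\mapsto\wbm-\Gbm(\Pibm)^{-1}\del(\wbm)$ is a contraction of $\mathcal B$ into itself. So $\del$ has a unique zero $\widehat\wbm$ in $\mathcal B$, and $\widehat\wbm\to\wbm_0$. The denoiser Jacobian there tends to $\Pibm$. Hence $\nu\le2(m+1)$ eventually, and Proposition~\ref{Pr:Error} gives the stated error bound.

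\medskip\noindent
\emph{Step 3: part (a).}
At $\widehat\wbm$, the matrix $\nabla\Fsf$ tends to $\frac12(\Ibm+\Sbm(2\Pibm-\Ibm))$, whose eigenvalues lie in the disc $|\lambda-\frac12|\le\frac12$. An eigenvector $\ubm$ for $\lambda=1$ would satisfy $\ubm=(\Ibm-\gamma\Abm^\Tsf\Abm)\Pibm\ubm$. This implies $\Abm\Pibm\ubm=\bm0$, and hence $\ubm=\bm0$. The spectral radius is therefore eventually below one, and the fixed point is attracting.

Under either additional hypothesis, Theorem~\ref{Th:Main} or Theorem~\ref{Th:Finite} gives $\sigma^2\nu\to0$ uniformly over the stable fixed points. By Proposition~\ref{Pr:Error} and~\eqref{Eq:Fix}, these points eventually lie in $\mathcal B$, so they equal $\widehat\wbm$.

\medskip\noindent
\emph{Step 4: part (b).}
The argument just given also shows that, for small $\sigma$ and $\ebm$,
\begin{equation}\label{Eq:Others}
\text{every fixed point other than }\widehat\wbm\text{ has }\|\Jbm\|>22/\alpha.
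\end{equation}
Let $\psi(\wbm)$ be the probability that the chain started at $\wbm$ converges to $\widehat\wbm$.

On $\mathcal B$ we have $\|\del(\wbm)-\Gbm(\Pibm)(\wbm-\widehat\wbm)\|\le\vartheta\|\wbm-\widehat\wbm\|$. If $\vartheta$ was chosen small enough, \eqref{Eq:Lyap} shows that $(1-c/2)^{-2k}V(\wbm^k-\widehat\wbm)$, stopped on leaving $\mathcal B$, is a nonnegative supermartingale. By the maximal inequality and supermartingale convergence, $\psi\ge1/2$ on some open ball $\mathcal U$ around $\widehat\wbm$.

Globally, $\del(\wbm)-\Gbm(\bm0)\wbm$ is bounded, because $\Dsf_\sigma$ is bounded. This has two consequences. First, $\|\wbm\|\le C'(1+\|\del(\wbm)\|)$ for a constant $C'$. Second, by~\eqref{Eq:Lyap} for the zero projector, $V$ decreases in expectation by at least one outside a large ball $\mathcal C$. The chain therefore reaches $\mathcal C$ almost surely from every state. Enlarge $\mathcal C$ so that it contains $\mathcal U$ and $\{\wbm:\|\del(\wbm)\|\le1\}$.

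Fix $t\in(0,1]$, and suppose that $\|\del(\wbm)\|\ge t$. Given $\tau$, the next state is Gaussian with covariance $\epsilon^2\|\del(\wbm)\|^2\Ibm$. Every point of $\mathcal C$ is within $C_t\|\del(\wbm)\|$ of its mean, where $C_t$ does not depend on $\wbm$ or $\tau$. Its density thus varies over $\mathcal C$ by a bounded factor, and so
$$\Prob(\wbm^+\in\mathcal U)\ge c_t\,\Prob(\wbm^+\in\mathcal C)\quad\text{for some }c_t>0.$$
All states outside $\mathcal C$ also have residual norm at least $t$. Summing over the first positive time at which the chain is in $\mathcal C$, we find that it is then in $\mathcal U$ with probability at least $c_t$. Hence $\psi(\wbm)\ge c_t/2$ whenever $\|\del(\wbm)\|\ge t$.

By L\'evy's zero-one law, $\psi(\wbm^k)\to0$ almost surely on the event that $\wbm^k\not\to\widehat\wbm$. On this event, therefore, $\del^k\to\bm0$, the iterates are bounded, and they eventually avoid $\mathcal U$. All their cluster points are then fixed points other than $\widehat\wbm$. By~\eqref{Eq:Others}, $\liminf_k\|\Jbm(\ubm(\wbm^k))\|\ge22/\alpha$. Theorem~\ref{Th:Random} shows that the event has probability zero. \qed

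\end{document}
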